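\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The error in the Sudakov-Fernique inequality for convex combinations and matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that two gaussian vectors in $\rr^n$ have the same mean, and that their mean squared increments differ by at most $\gamma$. For all $n,N\ge2$ we find, up to universal constants, the largest possible difference between the expected maxima of $N$ fixed convex combinations of their coordinates. The order $\sqrt{\gamma\log N}$ given by Chatterjee's bound is correct exactly when $\log N=O(\log^2n)$. From there until $\log N=n$, the correct order is $(\log N)^{1/4}\sqrt{\gamma\log(en/\log N)}$. For the mixed-strategy values of two $n\times n$ gaussian games whose largest absolute payoffs have expectation at most $1$, we prove the error bound $5(\gamma\log^2n)^{1/3}$. An example attains it up to a constant when $\gamma$ is small and $n=\lceil\gamma^{-2}\rceil$.
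\end{abstract}

\section{Statement of the results}
The inequality of Sudakov \cite{sudakov} and Fernique \cite{fernique} orders the expected maxima of two gaussian processes whose increments are ordered. If the increments are only close, one would like the expected maxima to be close too. Throughout this note, $X$ and $Y$ are gaussian vectors with the same mean, and
\[
\Gamma_{ij}=\ee(X_i-X_j)^2-\ee(Y_i-Y_j)^2,\qquad \gamma=\max_{i,j}|\Gamma_{ij}|.
\]
Our starting point is the following theorem.
\begin{thm}\label{old}
\textup{[Chatterjee \cite{chatterjee}]} If $X$ and $Y$ take values in $\rr^n$, then
\[
|\ee\max_iX_i-\ee\max_iY_i|\le\sqrt{\gamma\log n}.
\]
If $\Gamma_{ij}\le0$ for all $i,j$, then $\ee\max_iX_i\le\ee\max_iY_i$.
\end{thm}
The second assertion is Vitale's form \cite{vitale} of the classical inequality. The first is asymptotically sharp, and has been extended in two directions. Chernozhukov, Chetverikov and Kato \cite{cck} compared the distributions of the maxima; see \cite{cckk, lopes} for later improvements. Peccati and Turchi \cite{peccati}, whose work is the closest to ours, obtained error bounds in Gordon's inequalities \cite{gordon}. For $n\times n$ matrices they bound the error in $\ee\min_i\max_jX_{ij}$ by $(1+\sqrt2)\sqrt{\gamma\log n}$, and they also treat the sum of the $k$ largest coordinates.

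We ask how much of Theorem \ref{old} survives when one optimizes over mixtures of coordinates. Let $\Delta_n$ be the set of probability vectors in $\rr^n$, and for a nonempty finite $T\subseteq\Delta_n$ let $h_T(x)=\max_{t\in T}\ip{t}{x}$. Let $\Phi(n,N)$ be the least number such that
\[
|\ee h_T(X)-\ee h_T(Y)|\le\Phi(n,N)\sqrt\gamma
\]
for all $T\subseteq\Delta_n$ with $|T|\le N$ and all gaussian $X,Y$ in $\rr^n$ with the same mean. If $s,t\in\Delta_n$, the coordinates of $u=s-t$ sum to zero, and so
\begin{equation}\label{incr}
|\ee\ip{u}{X}^2-\ee\ip{u}{Y}^2|=\tfrac12|\ip{u}{\Gamma u}|\le\|\Gamma u\|_\infty\le2\gamma.
\end{equation}
Theorem \ref{old} therefore gives $\Phi(n,N)\le\sqrt{2\log N}$. Since only $n$ variables are present, one might hope to improve this to $O(\sqrt{\log n})$, which is valid when $Y=0$. The next theorem says exactly how much improvement is possible. The letters $c,C$ denote positive universal constants, which may change from line to line.

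\begin{thm}\label{mix}
Let $n,N\ge2$ and $d=\min\{\log N,n\}$. Then
\[
c\le\frac{\Phi(n,N)}{\min\bigl\{d^{1/2},\ d^{1/4}\sqrt{\log(en/d)}\bigr\}}\le C.
\]
\end{thm}
Thus the order $\sqrt{\log N}$ remains sharp far beyond $N=n$, up to $N=n^{\log n}$. At that point the power of $\log N$ drops from $1/2$ to $1/4$, and the growth stops at $N=e^n$.

Next, let two opposing players use mixtures. The value of the zero-sum game with $n\times n$ payoff matrix $A$ is
\[
v(A)=\max_{p\in\Delta_n}\min_{q\in\Delta_n}\ip{p}{Aq}.
\]
Cosson and Massouli\'e \cite{cosson} have studied the values of random games by means of Gordon's inequality. In contrast with the pure-strategy bound of \cite{peccati}, the error for $v$ is governed by a cube root. We write $\|A\|_\infty=\max_{i,j}|A_{ij}|$.

\begin{thm}\label{game}
Let $X,Y$ be $n\times n$ gaussian matrices with the same mean, where $n\ge2$. Define $\gamma$ from their $n^2$ entries, and let $M=\max\{\ee\|X\|_\infty,\ee\|Y\|_\infty\}$. Then
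\[
|\ee v(X)-\ee v(Y)|\le5(M\gamma\log^2n)^{1/3}.
\]
Conversely, for every sufficiently small $\eta>0$ and every $n\ge\eta^{-2}$, there are such matrices with $M\le1$, $\gamma\le\eta$ and
\[
|\ee v(X)-\ee v(Y)|\ge c\bigl(\eta\log^2(1/\eta)\bigr)^{1/3}.
\]
\end{thm}
Taking $n=\lceil\eta^{-2}\rceil$ shows that both exponents are optimal. For $M\le1$, the error cannot be bounded by a constant times $\gamma^a\log^bn$ if $a>1/3$, or if $a=1/3$ and $b<2/3$.

\section{Proofs}
We will use the following standard fact several times. If $V_1,\ldots,V_N$ satisfy $\ee e^{\lambda V_i}\le e^{\lambda^2s^2/2}$ for all real $\lambda$, then
\begin{equation}\label{maxineq}
\ee\max_iV_i\le s\sqrt{2\log N}.
\end{equation}
Two lemmas are needed for Theorem \ref{mix}. The first is an entropy estimate of a known kind (see Carl \cite{carl} and Carl and Pajor \cite{carlpajor}). We include a proof, based on Maurey's sampling argument \cite{pisier}.

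\begin{lmm}\label{cover}
Let $\Gamma$ be an $n\times n$ matrix with entries in $[-1,1]$, let $1\le k\le n$ be an integer, and let $\ell=\log(en/k)$. Then $\Delta_n$ can be partitioned into at most $e^{5k\ell}$ cells so that $\|\Gamma(s-t)\|_\infty\le4\sqrt{\ell/k}$ whenever $s,t$ lie in the same cell.
\end{lmm}

{\sc Proof.} Given $t\in\Delta_n$, let $\hat t$ be the empirical distribution of $k$ independent draws from $t$, and let $z=\sqrt k\,\Gamma(t-\hat t)$. Hoeffding's lemma gives $\ee e^{\lambda z_i}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim N(0,1/2)$, we get $\ee e^{z_i^2/4}\le\sqrt2$. Fix an outcome with $\sum_ie^{z_i^2/4}\le\sqrt2\,n$.

Let $m_i$ be the integer obtained by rounding $z_i/(2\sqrt\ell)$ towards zero. Since $\ell\ge1$, we have $y\le e^{\ell(y^2-1)}$ for $y\ge1$. Hence $|m_i|\le e^{-\ell}e^{z_i^2/4}$, and so $\|m\|_1\le k$. Moreover,
\[
\bigl\|\Gamma t-\Gamma\hat t-2\sqrt{\ell/k}\;m\bigr\|_\infty\le2\sqrt{\ell/k}.
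\]
Group the points $t$ according to the pair $(k\hat t,m)$. Each member of the pair is an integer vector of $\ell_1$ norm at most $k$, and there are at most $\binom{2n+k}{k}\le(3en/k)^k$ such vectors. Finally, $(3en/k)^{2k}\le e^{5k\ell}$. \qed

\medskip
The second lemma is the main construction. The difference of the covariances will be the imaginary part of a Riesz product with imaginary coefficients, a classical way of producing bounded functions that goes back to Salem and Zygmund \cite{salem}. The mixtures will be real Riesz products, which detect the linear part of this function and little else.

\begin{lmm}\label{riesz}
Let $D$ be a positive integer and $\theta\ge1$. If $\theta^2\le\sqrt D/10$ and $n\ge2\cdot10^6De^{2\theta^2}$, then
\[
\Phi(n,2^D)\ge\theta D^{1/4}/20.
\]
\end{lmm}

{\sc Proof.} Let $G$ be a group $\mathbb F_2^k$ whose order $\nu$ satisfies $n/2\le\nu<n$. Write $\chi_\xi(x)=(-1)^{\xi\cdot x}$ and $\hat f(\xi)=\nu^{-1}\sum_xf(x)\chi_\xi(x)$. Put
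\[
\rho=D^{-1/2},\qquad\delta=\theta\rho,\qquad\kappa=D\rho\delta^2=\theta^2\rho.
\]
The hypotheses give
\begin{equation}\label{param}
\rho\le\delta\le1,\qquad\rho\le\kappa\le1/10,\qquad e^{\theta^2}\nu^{-1/2}\le10^{-3}\rho.
\end{equation}
Take $a_1,\ldots,a_D\in G$, to be chosen later. For $S\subseteq\{1,\ldots,D\}$, let $a_S=\sum_{l\in S}a_l$. Let $c_S=\im\bigl((\ii\rho)^{|S|}\bigr)$ if $|S|\ge3$, and $c_S=0$ otherwise. With $R(\xi)=\sum_{S:a_S=\xi}c_S$, we have
\[
K(x):=\im\prod_{l=1}^D\bigl(1+\ii\rho\chi_{a_l}(x)\bigr)=\rho\sum_{l=1}^D\chi_{a_l}(x)+\sum_{\xi\in G}R(\xi)\chi_\xi(x),
\]
and $|K(x)|\le(1+\rho^2)^{D/2}\le\sqrt e$.

Let $R_+$ and $R_-$ be the positive and negative parts of $R$, and let $g_l$, $g'_\xi$ be independent standard normals. For $x\in G$, define
\begin{align*}
X_x&=\sqrt\rho\sum_lg_l\chi_{a_l}(x)+\sum_\xi\sqrt{R_+(\xi)}\,g'_\xi\chi_\xi(x),\\
Y_x&=\sum_\xi\sqrt{R_-(\xi)}\,g'_\xi\chi_\xi(x).
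\end{align*}
Set the remaining $n-\nu\ge1$ coordinates of both vectors equal to zero. Since $\ee X_xX_y-\ee Y_xY_y=K(x+y)$ for $x,y\in G$, we have $\gamma\le4\sqrt e<9$.

For $\sigma\in\{-1,1\}^D$, let $\sigma_S=\prod_{l\in S}\sigma_l$ and
\[
f_\sigma=\prod_{l=1}^D(1+\delta\sigma_l\chi_{a_l})\ge0,\qquad\text{so that}\qquad\hat f_\sigma(\xi)=\sum_{S:a_S=\xi}\delta^{|S|}\sigma_S.
\]
Define
\[
b_\sigma=\frac1{\delta D}\sum_l\sigma_l\hat f_\sigma(a_l),\qquad V_\sigma=\sum_\xi R_-(\xi)\hat f_\sigma(\xi)^2.
\]
Call $\sigma$ \emph{good} if $\hat f_\sigma(0)\le2$, $b_\sigma\ge0.9$ and $V_\sigma\le\kappa/25$. We claim that for some choice of $a_1,\ldots,a_D$, at least $7/8$ of all $\sigma$ are good.

To see this, choose $a_1,\ldots,a_D$ and $\sigma$ independently and uniformly. Fix $S$. The events $\{a_U=a_S\}$, for $U\ne S$, have probability $1/\nu$. They are pairwise independent, because any two distinct nonzero vectors of $\mathbb F_2^D$ are linearly independent. Note also that $\sum_U\delta^{2|U|}=(1+\delta^2)^D\le e^{\theta^2}$. Since the $\sigma_U$ are orthonormal,
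\[
\ee\bigl(\hat f_\sigma(a_S)-\delta^{|S|}\sigma_S\bigr)^2=\frac1\nu\sum_{U\ne S}\delta^{2|U|}\le(10^{-3}\rho)^2.
\]
Applied to the empty set and to singletons, this gives
\begin{equation}\label{first}
\ee|\hat f_\sigma(0)-1|\le10^{-3},\qquad\ee|b_\sigma-1|\le10^{-3}.
\end{equation}
Next, $\sum_Uc_U^2\le(1+\rho^2)^D\le e$. Also $\sum_Uc_U=\im\bigl((1+\ii\rho)^D\bigr)-\sqrt D$, whence $|\sum_{U\ne S}c_U|\le4\sqrt D$. By pairwise independence,
\[
\ee\bigl(R(a_S)-c_S\bigr)^2=\ee\biggl(\sum_{U\ne S}c_U1_{\{a_U=a_S\}}\biggr)^2\le\frac e\nu+\frac{16D}{\nu^2}\le\frac4\nu.
\]
Thus $\ee R_-(a_S)\le|c_S|+2\nu^{-1/2}$. Averaging first over $\sigma$, and using (\ref{param}),
\begin{align*}
\ee V_\sigma=\sum_S\delta^{2|S|}\,\ee R_-(a_S)&\le\sum_{r=3,5,\ldots}\binom Dr(\rho\delta^2)^r+2e^{\theta^2}\nu^{-1/2}\\
&\le(\sinh\kappa-\kappa)+\frac{\kappa}{500}\le\frac{\kappa}{250}.
\end{align*}
By this bound, (\ref{first}) and Markov's inequality, $\sigma$ fails to be good with probability at most $10^{-3}+10^{-2}+10^{-1}<1/8$. This proves the claim, and we fix $a_1,\ldots,a_D$ accordingly.

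For good $\sigma$, let $t_\sigma\in\Delta_n$ give mass $f_\sigma(x)/(2\nu)$ to each $x\in G$, and the rest of its mass to a zero coordinate. For other $\sigma$, let $t_\sigma$ be concentrated on a zero coordinate. Let $T$ be the set of all the $t_\sigma$. For good $\sigma$,
\[
2\ip{t_\sigma}{X}=\sqrt\rho\sum_lg_l\hat f_\sigma(a_l)+\sum_\xi\sqrt{R_+(\xi)}\,g'_\xi\hat f_\sigma(\xi).
\]
To bound $h_T(X)$ from below, take $\sigma_l=\operatorname{sign}g_l$. This $\sigma$ is uniform and independent of $g'$, and $\ee(g_l\mid\sigma)=\sigma_l\sqrt{2/\pi}$. Since $\sqrt\rho\,\delta D=\sqrt{\kappa D}$, we obtain
\[
2\,\ee h_T(X)\ge\tfrac78\cdot0.9\cdot\sqrt{2/\pi}\,\sqrt{\kappa D}\ge0.6\sqrt{\kappa D}.
\]
On the other hand, $2\ip{t_\sigma}{Y}$ has variance $V_\sigma$ for each good $\sigma$, and vanishes for the others. So by (\ref{maxineq}),
\[
2\,\ee h_T(Y)\le\sqrt{(2\log2)\,\kappa D/25}\le0.3\sqrt{\kappa D}.
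\]
As $\sqrt{\kappa D}=\theta D^{1/4}$ and $\sqrt\gamma<3$, the lemma follows. \qed

\medskip
{\sc Proof of Theorem \ref{mix}.} Let $L=\log(en/d)\ge1$. We begin with the lower bound. The function $\Phi$ is nondecreasing in $N$, and also in $n$, since coordinates may be repeated. As $\Phi(2,2)>0$, we may assume that $d\ge10^{10}$. Take
\[
D=\lfloor10^{-8}d\rfloor,\qquad\theta^2=\min\{\sqrt D/10,\ (L+1)/2\}\ge1.
\]
Then $2^D\le N$ and $2\cdot10^6De^{2\theta^2}\le0.02\,e^2n\le n$. Lemma \ref{riesz} now gives $\Phi(n,N)\ge c\min\{d^{1/2},d^{1/4}L^{1/2}\}$.

For the upper bound, we absorb the discrepancy between the increments into an independent process, built by chaining as in Dudley \cite{dudley}. If $\gamma=0$ there is no error, by (\ref{incr}) and Theorem \ref{old}, so we scale to $\gamma=1$. Measure diameters in the seminorm $u\mapsto\|\Gamma u\|_\infty$. Suppose that $\mathcal P_0=\{\Delta_n\},\mathcal P_1,\ldots,\mathcal P_k$ are finite partitions of $\Delta_n$, not necessarily nested, and that the cells of $\mathcal P_j$ have diameter at most $r_j$. We claim that
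\begin{equation}\label{chain}
|\ee h_T(X)-\ee h_T(Y)|\le\sum_{j=1}^k\sqrt{r_{j-1}\log|\mathcal P_j|}+\sqrt{r_k\log N}.
\end{equation}
Let $\mathcal P_{k+1}$ be the partition of $T$ into singletons. Attach a standard normal $g_{j,P}$ to each $j$ and each cell $P\in\mathcal P_j$, independently of each other and of $Y$. For $t\in T$, let
\[
W_t=\sum_{j=1}^{k+1}\sqrt{r_{j-1}/2}\;g_{j,\mathcal P_j(t)},
\]
where $\mathcal P_j(t)$ is the cell containing $t$. Given $s\ne t$ in $T$, let $j$ be the first index for which $\mathcal P_j$ separates them. They share a cell of $\mathcal P_{j-1}$, so
\[
\ee(W_s-W_t)^2\ge r_{j-1}\ge\|\Gamma(s-t)\|_\infty.
\]
By (\ref{incr}), the mean squared increments of $\ip{t}{Y}+W_t$ dominate those of $\ip{t}{X}$. The second part of Theorem \ref{old} gives
\[
\ee h_T(X)\le\ee h_T(Y)+\ee\max_{t\in T}W_t.
\]
Applying (\ref{maxineq}) at each level $j$, and then exchanging $X$ and $Y$, proves (\ref{chain}).

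If $d\le L^2$, then $d<n$, so $d=\log N$ and the bound $\Phi\le\sqrt{2\log N}$ suffices. Otherwise, choose the integer $J\ge0$ with $2^J\le d/L<2^{J+1}$. For $0\le j\le J$, put
\[
\ell_j=\log(en/2^j),\qquad r_j=4\sqrt{\ell_j2^{-j}}.
\]
For $1\le j\le J$, let $\mathcal P_j$ be the partition given by Lemma \ref{cover} for the integer $2^j$. The value of $r_0$ is admissible because $\Delta_n$ has diameter at most $2$. We have $\ell_J\le L+\log(2L)\le2L$. Hence $r_J\le8L/\sqrt d$ and $\ell_j\le2L(1+J-j)$, and therefore
\begin{align*}
\sum_{j=1}^J\sqrt{r_{j-1}\log|\mathcal P_j|}&\le CL^{3/4}\sum_{j=1}^J2^{j/4}(2+J-j)^{3/4}\\
&\le CL^{3/4}2^{J/4}\le Cd^{1/4}L^{1/2}.
\end{align*}
If $\log N\le n$, then also $\sqrt{r_J\log N}\le Cd^{1/4}L^{1/2}$, and (\ref{chain}) with $k=J$ finishes the proof.

If $\log N>n$, then $d=n$ and $L=1$, so $\log|\mathcal P_J|\le10n$ and $r_J\le8/\sqrt n$. The image under $\Gamma$ of each cell of $\mathcal P_J$ lies in a cube of side $r_J$. Cutting each such cube into $2^{mn}$ equal subcubes gives a partition $\mathcal P_{J+m}$ with $r_{J+m}=2^{-m}r_J$ and $\log|\mathcal P_{J+m}|\le(10+m)n$. These partitions add at most
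\[
4n^{1/4}\sum_{m\ge1}\sqrt{2^{-m}(10+m)}\le Cn^{1/4}
\]
to the sum in (\ref{chain}), and the last term of (\ref{chain}) tends to zero as $k\to\infty$. \qed

\medskip
{\sc Proof of the upper bound in Theorem \ref{game}.} We use the interpolation of \cite{chatterjee}, with an entropy term for each player. Fix $\beta>0$, let $H(p)=-\sum_ip_i\log p_i$, and define
\[
F(A)=\max_{p\in\Delta_n}\min_{q\in\Delta_n}\bigl\{\ip{p}{Aq}+\beta^{-1}H(p)-\beta^{-1}H(q)\bigr\}.
\]
Since $0\le H\le\log n$, we have $|F-v|\le\beta^{-1}\log n$. The expression in braces is strictly concave in $p$ and strictly convex in $q$. It therefore has a unique saddle point $r=(p,q)\in\rr^{2n}$, the logit equilibrium of McKelvey and Palfrey \cite{mckelvey}. This point is characterized by
\begin{equation}\label{saddle}
p=\pi(\beta Aq),\qquad q=\pi(-\beta A^{\top}p),\qquad\text{where }\pi_i(x)=\frac{e^{x_i}}{\sum_je^{x_j}}.
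\end{equation}
Introduce the $2n\times2n$ matrices
\[
Q=\begin{pmatrix}\diag(p)-pp^{\top}&0\\0&\diag(q)-qq^{\top}\end{pmatrix},
\]
\[
\mathcal A=\begin{pmatrix}0&A\\-A^{\top}&0\end{pmatrix},\qquad\Theta=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\Omega=Q^{1/2}\mathcal AQ^{1/2}.
\]
Here $0\preceq Q\preceq\diag(r)$, and $\Theta$ commutes with $Q^{1/2}$. As $\Omega$ is skew-symmetric, $U=(I-\beta\Omega)^{-1}$ exists and has operator norm at most $1$.

The Jacobian of the system (\ref{saddle}) with respect to $r$ is $I-\beta Q\mathcal A$, which has the same nonzero determinant as $I-\beta\Omega$. By the implicit function theorem, $r$ is a smooth function of $A$. By stationarity, $\nabla F(A)=pq^{\top}$.

Let $\Lambda:\rr^{n\times n}\to\rr^{2n}$ be the linear map $B\mapsto(Bq,B^{\top}p)$. Differentiating (\ref{saddle}) in the direction $B$ gives $\dot r=\beta Q(\mathcal A\dot r+\Theta\Lambda B)$, that is,
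\[
\dot r=\beta Q^{1/2}U\Theta Q^{1/2}\Lambda B.
\]
The derivative of $pq^{\top}$ is $\Lambda^{\top}\dot r$, so
\[
\nabla^2F(A)=\beta\Lambda^{\top}Q^{1/2}U\Theta Q^{1/2}\Lambda.
\]
This Hessian is bounded uniformly in $A$. Its row and column sums vanish, because $\Lambda$ maps the all-ones matrix into the kernel of $Q$.

Every row of $\Lambda$ is a probability vector, so the entries of $\tilde\Gamma=\Lambda\Gamma\Lambda^{\top}$ lie in $[-\gamma,\gamma]$. Using $U=I+\beta U\Omega$, we find
\[
\tr\bigl(\nabla^2F(A)\Gamma\bigr)=\beta\tr(\Theta Q\tilde\Gamma)+\beta^2\tr\bigl(U\Omega\Theta Q^{1/2}\tilde\Gamma Q^{1/2}\bigr).
\]
The first trace on the right is at most $\gamma\sum_{a,b}|Q_{ab}|\le4\gamma$ in absolute value. For the second, the inequality $Q\preceq\diag(r)$ shows that for every $2n\times2n$ matrix $E$, the Hilbert-Schmidt norm satisfies
\[
\|Q^{1/2}EQ^{1/2}\|_{\mathrm{HS}}^2=\tr(QEQE^{\top})\le\sum_{a,b}r_ar_bE_{ab}^2.
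\]
Hence $\|\Omega\|_{\mathrm{HS}}\le\sqrt2\,\|A\|_\infty$ and $\|Q^{1/2}\tilde\Gamma Q^{1/2}\|_{\mathrm{HS}}\le2\gamma$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{hess}
\bigl|\tr\bigl(\nabla^2F(A)\Gamma\bigr)\bigr|\le4\beta\gamma+2\sqrt2\,\beta^2\gamma\|A\|_\infty.
\end{equation}

Now take $X$ and $Y$ independent, with mean $\mu$ and covariances $\Sigma^X,\Sigma^Y$. Let
\[
Z_t=\mu+\sqrt{1-t}\,(X-\mu)+\sqrt t\,(Y-\mu).
\]
Since $\|\mu\|_\infty\le M$, we have $\ee\|Z_t\|_\infty\le(2\sqrt{1-t}+2\sqrt t-1)M\le2M$. For $0<t<1$, gaussian integration by parts gives
\[
\frac{d}{dt}\ee F(Z_t)=\frac12\ee\tr\bigl(\nabla^2F(Z_t)(\Sigma^Y-\Sigma^X)\bigr)=\frac14\ee\tr\bigl(\nabla^2F(Z_t)\Gamma\bigr).
\]
The second equality holds because the means agree and the row and column sums of the Hessian vanish. Integrating and using (\ref{hess}), we get
\[
|\ee v(X)-\ee v(Y)|\le\frac{2\log n}{\beta}+\beta\gamma+\sqrt2\,\beta^2\gamma M.
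\]
If $\gamma=0$, let $\beta\to\infty$. Otherwise, put $\varepsilon=(M\gamma\log^2n)^{1/3}>0$. We may assume that $\varepsilon\le M$, since the left side never exceeds $2M$. With $\beta=\varepsilon^{-1}\log n$, the right side equals
\[
2\varepsilon+\frac{\varepsilon^2}{M\log n}+\sqrt2\,\varepsilon,
\]
which is at most $5\varepsilon$. \qed

\medskip
{\sc Proof of the lower bound in Theorem \ref{game}.} We build a game in which the column player can cancel a weakly correlated noise of low rank, but cannot cancel independent noise.

Let $m$ be a large prime, and let $i,j$ range over $\mathbb F_m^2$. For $i=(a,b)$, consider the quadratic phase vector (see Alltop \cite{alltop})
\[
u_i=m^{-1/2}\bigl(e^{2\pi\ii(ax^2+bx)/m}\bigr)_{x\in\mathbb F_m}\in\mathbb C^m=\rr^{2m}.
\]
These are unit vectors. Quadratic Gauss sums have modulus $\sqrt m$ and nontrivial linear character sums vanish, so $|\ip{u_i}{u_j}|\le m^{-1/2}$ for $i\ne j$. Let $g$ be a standard gaussian vector in $\rr^{2m}$ and put $\xi_i=\ip{g}{u_i}$. Let $\zeta_i$ be independent standard normals. Put
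\[
\lambda=\sqrt{\frac{\log m}{8m}},\qquad\alpha=\frac{\sqrt e}{\lambda},\qquad A_{ij}=\alpha\sin\ip{y_j}{u_i},
\]
where the vectors $y_j\in\rr^{2m}$ are still to be chosen.

Define $2m^2\times m^2$ matrices by
\[
X_{(i,\pm),j}=\pm(\xi_i-A_{ij}),\qquad Y_{(i,\pm),j}=\pm(\zeta_i-A_{ij}).
\]
They have the same mean, all their entries have variance $1$, and $\gamma\le2m^{-1/2}$. By (\ref{maxineq}), $M\le2\alpha$ for large $m$. By the minimax theorem, their values are
\[
v(X)=\min_{q\in\Delta_{m^2}}\|\xi-Aq\|_\infty,\qquad v(Y)=\min_{q\in\Delta_{m^2}}\|\zeta-Aq\|_\infty.
\]

We first show that $v(X)$ can be made small. Choose the $y_j$ to be standard gaussian vectors, independent of each other and of $g$, and let
\[
w_j=\exp\bigl(\lambda\ip{g}{y_j}-\lambda^2\|g\|_2^2/2\bigr),\qquad\bar w=m^{-2}\sum_jw_j.
\]
Given $g$, the weight $w_j$ is the density that shifts the mean of $y_j$ to $\lambda g$. Therefore
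\[
\ee(w_j\mid g)=1,\qquad\ee(w_jA_{ij}\mid g)=\lambda^{-1}\sin(\lambda\xi_i)=:\xi_i'.
\]
Also,
\[
\ee w_j^2=\ee e^{\lambda^2\|g\|_2^2}=(1-2\lambda^2)^{-m}\le e^{4\lambda^2m}=\sqrt m.
\]
The strategy $q_j=w_j/(m^2\bar w)$ gives
\[
v(X)\le\|\xi-\xi'\|_\infty+\|\xi'-m^{-2}Aw\|_\infty+\alpha|\bar w-1|.
\]
The first term has expectation at most $\lambda^2\ee\|\xi\|_\infty^3\le Cm^{-1}\log^{5/2}m$. The $w_j$ are independent given $g$, so the third term has expectation at most $\alpha m^{-3/4}$. For the second, we symmetrize conditionally on $g$, using independent random signs $\epsilon_j$, and apply (\ref{maxineq}) to the signs:
\begin{align*}
\ee\|\xi'-m^{-2}Aw\|_\infty&\le2m^{-2}\,\ee\max_i\biggl|\sum_j\epsilon_jw_jA_{ij}\biggr|\\
&\le2\alpha m^{-2}\sqrt{2\log(2m^2)}\;\ee\|w\|_2\le Cm^{-1/4}.
\end{align*}
So for large $m$, we can fix the vectors $y_j$ in such a way that $\ee v(X)\le1$.

Next we show that $v(Y)$ is large. Let $k=\lceil2\alpha^2\log(2m^2)\rceil\le Cm$. If $\hat q$ is the empirical distribution of $k$ independent draws from $q$, then Hoeffding's lemma and (\ref{maxineq}) give $\ee\|Aq-A\hat q\|_\infty\le1$. Thus there is a fixed set of at most $m^{2k}$ points such that every $Aq$ is within distance $1$ of one of them. For any fixed point $z$ and large $m$,
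\[
\pp\bigl(|\zeta_i-z_i|>\sqrt{\log m}\bigr)\ge\pp\bigl(\zeta_i>\sqrt{\log m}\bigr)\ge m^{-2/3}.
\]
Since the $m^2$ variables $\zeta_i$ are independent, a union bound gives
\[
\pp\bigl(v(Y)\le\sqrt{\log m}-1\bigr)\le m^{2k}e^{-m^{4/3}},
\]
which tends to zero. As $v(Y)\ge0$, it follows that $\ee v(Y)-\ee v(X)\ge\frac12\sqrt{\log m}$ for large $m$.

After dividing both matrices by $2\alpha$, we have
\[
M\le1,\qquad\gamma\le m^{-3/2}\log m,\qquad\ee v(Y)-\ee v(X)\ge cm^{-1/2}\log m.
\]
Given a small $\eta$, let $s=(\eta^{-1}\log(1/\eta))^{2/3}$, and use Bertrand's postulate to choose a prime $m\in[s,2s]$. Then $\frac23\log(1/\eta)\le\log m\le\log(1/\eta)$. Hence $\gamma\le\eta$, and the difference of the expected values is at least $c(\eta\log^2(1/\eta))^{1/3}$. Finally, $2m^2\le\eta^{-2}\le n$, so we can make the matrices $n\times n$ by repeating rows and columns. This leaves $M$, $\gamma$ and the values unchanged. \qed

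\end{document}
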